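# Local Feedback Cuts the Depth of Unrolled Distributed ADMM from Polynomial to Polylogarithmic on Random Equality-Constrained Quadratic Programs over Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned distributed solvers for quadratic programming (QP), such as DeepDistributedQP, let every node adapt its ADMM penalties from its own residuals. We prove that this design can change the order of growth of the required depth. We study random equality-constrained QPs on grids of dimension $d\ge2$, with $n$ variables per node, $p<n/d$ constraints per edge, and data generated from Gaussian entries with arbitrary bounded means. Accuracy is the expected error per node, clipped at one.

First, we construct a policy that reaches accuracy $\varepsilon$ in $O(\log^{6d+2}(1/\varepsilon))$ layers, uniformly in the size of the grid. Each node uses only its position and the history of its own residual norm. The policy sees no problem data and needs no additional messages.

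Second, we show that $\Omega(\varepsilon^{-1/(6n)})$ layers are necessary for every open-loop policy. On large grids the same holds for network-wide parameters chosen with full knowledge of the instance, and for dual Krylov methods. A polynomial lower bound also holds for all policies whose penalties have uniformly bounded total log-variation.

The results assume exact arithmetic and do not cover inequality constraints.

## 1 Introduction

Large networked QPs arise in control, estimation and resource allocation. The Alternating Direction Method of Multipliers (ADMM) is a standard way to distribute them, but its speed depends strongly on its penalty parameters. Saravanos et al. (2025) introduced the ADMM variant DistributedQP and unrolled it into a trainable network, DeepDistributedQP. In this network each node computes its penalties from its local residuals. Policies trained on small problems remained effective on much larger ones and saved a factor of 1.5 to 3.5 in iterations.

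These results leave a basic design question open. *Can local feedback achieve something that no tuning of a schedule can achieve?* The question is demanding even for equality constraints. In that case the competitors include conjugate gradients and GMRES-accelerated ADMM, which choose their coefficients optimally for each instance.

We show that the answer is yes, and that the reason is scale. A large random network contains rare places where the constraints of neighboring nodes are nearly dependent. Each such place has its own slow modes. A schedule that is fixed in advance, or common to all nodes, must handle all these modes at once, and this takes polynomially many layers. A node with feedback has to handle only the few modes near it.

**Contributions.** We work with the equality-constrained version of the random networked QP benchmark of Saravanos et al., on grids with fewer constraints than variables per node.

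- We construct a local feedback policy with memory under which DistributedQP has polylogarithmic depth, uniformly in the network size (Theorem 1).
- We prove polynomial lower bounds if any one of three features is removed: feedback, the freedom to use different penalties at different nodes, or large variation of the penalties (Theorem 2). The second bound also covers optimal linear extrapolation and dual Krylov methods.
- We show that changing penalties alone makes DistributedQP perform dual ascent with long, node-dependent steps (Lemma 1).

To our knowledge, this is the first superpolynomial separation between local feedback and instance-optimal network-wide tuning for a distributed optimizer.

## 2 Related Work

**Adaptive distributed ADMM.** Residual-based penalty rules go back to He et al. (2000), and Xu et al. (2017) adapt a separate penalty at each node. These analyses restrict the cumulative change of the penalties. The convergence proof of Saravanos et al. (2025) likewise uses summable relative changes. Lin et al. (2026) prove asymptotic convergence with varying diagonal penalty and relaxation matrices. Verheijen et al. (2025) observe very fast convergence with aggressive per-constraint updates in a centralized solver.

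**Learning-to-optimize for QP.** Feedback policies have been learned by reinforcement learning (Ichnowski et al., 2021) and by unrolling (Saravanos et al., 2025; Kuperman et al., 2026). Saravanos et al. suggest recurrent policies as a next step, and Oshin et al. (2025) use them in a centralized solver. Our policy is recurrent in this sense. The PAC-Bayes bounds in this literature certify a trained policy. They do not compare the best performance attainable by different classes of policies.

**Lower bounds and Krylov methods.** Polynomial approximation is the classical source of lower bounds for first-order methods (Nemirovski and Yudin, 1983). Chen et al. (2026) give recent worst-case bounds for ADMM, and Zhang and White (2018) accelerate ADMM with GMRES. Our bounds are averages over a fixed ensemble. They treat the output as a rational function of the problem data, which lets us handle penalties that vary across both nodes and layers.

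**Locality and decentralized control.** Shin et al. (2020, 2022) prove convergence of overlapping Schwarz methods and exponential decay of sensitivity under uniform regularity conditions. Our ensemble has no uniform constraint qualification. We therefore combine the weighted estimates of Combes and Thomas (1973) with percolation, and use fractional moments as in Aizenman and Molchanov (1993).

The policy uses three further known ideas:

- reciprocals of estimated eigenvalues as step sizes (Fletcher, 2012);
- recovery of annihilating polynomials from observed iterates (Sundaram and Hadjicostis, 2007);
- signalling through control actions (Witsenhausen, 1968).

## 3 Distributed Quadratic Programming on Random Networks

### 3.1 Problem Formulation

Fix integers $d\ge2$, $p\ge1$ and $n>dp$. A *grid* is a box $\Lambda\subset\mathbb Z^d$ with at least $dp$ nodes along each side. We write $N=|\Lambda|$ and use $|i-j|$ for the $\ell_\infty$ distance. Node $j$ has a variable $w_j\in\mathbb R^n$, and each nearest-neighbor edge $e=(i,j)$ carries $p$ constraints:

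$$
\min_w\ \sum_{j\in\Lambda}\tfrac12w_j^\top Q_jw_j+q_j^\top w_j
\quad\text{s.t.}\quad
G_e\begin{bmatrix}w_i\\w_j\end{bmatrix}=b_e\ \text{ for all }e=(i,j).
\tag{1}
$$

**Assumption 1.** We have $Q_j=F_j^\top F_j+I$ with $F_j\in\mathbb R^{n\times n}$, and $b_e=G_e\xi_e$. All entries of $F_j,q_j,G_e,\xi_e$ are independent Gaussians with variance $\sigma^2>0$ and means in $[-\bar m,\bar m]$.

With $d=2$, $\sigma=1$ and zero means, this is the ensemble of Saravanos et al. (2025) without inequality rows. General means describe a perturbed nominal problem. The condition $n>dp$ is close to necessary, since for $n<dp$ large grids have more equations than unknowns.

We write the constraints as $Aw=b$ and set $Q=\operatorname{diag}(Q_j)$. Lemma 4 below shows that $A$ has full row rank almost surely, so (1) has a unique solution $w^*$. Throughout, $C$ and $c$ are positive constants that depend only on $d,n,p,\sigma,\bar m$.

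### 3.2 DistributedQP and Its Policies

Each edge is *owned* by its lower endpoint. Node $i$ keeps a vector $x_i$ of copies of its own variable and its neighbors' variables. The corresponding part of $w$ is $\tilde w_i$. The rows owned by $i$ read $A_ix_i=b_i$. The local cost data $\hat Q_i,\hat q_i$ equal $Q_i,q_i$ on the copy of $w_i$ and vanish on the other copies.

For equality rows, the projected variable of DistributedQP equals $b_i$, and we initialize it there. Starting from $w=0$, $y=0$, $\lambda=0$, layer $k$ is

$$
\begin{aligned}
x_i^{k+1}&=(\hat Q_i+\mu_i^kI+\rho_i^kA_i^\top A_i)^{-1}
\big(\mu_i^k\tilde w_i^k-y_i^k-\hat q_i+A_i^\top(\rho_i^kb_i-\lambda_i^k)\big),\\
w_j^{k+1}&=\alpha^k\frac{\sum_i\mu_i^k[x_i^{k+1}]_j}{\sum_i\mu_i^k}+(1-\alpha^k)w_j^k,\\
\lambda_i^{k+1}&=\lambda_i^k+\alpha^k\rho_i^k(A_ix_i^{k+1}-b_i),\\
y_i^{k+1}&=y_i^k+\mu_i^k\big(\alpha^kx_i^{k+1}+(1-\alpha^k)\tilde w_i^k-\tilde w_i^{k+1}\big).
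\end{aligned}
\tag{2}
$$

Here $\rho_i^k,\mu_i^k>0$ and $\alpha^k\in[1,2)$. The sums run over the nodes that hold a copy of $w_j$. The components of $y$ attached to the copies of any $w_j$ always sum to zero. Information travels a distance of at most two per layer.

We compare four classes of policies.

- **Local feedback.** The penalties of node $i$ at layer $k$ are functions of $i$, $k$ and the past norms $\|A_ix_i^l-b_i\|$, $l\le k$. The $\alpha^k$ are fixed in advance. This norm is one of the inputs of DeepDistributedQP.
- **Open-loop.** The parameters may depend on the node, the layer, the grid and the data distribution, but not on the instance.
- **Network-wide.** All nodes use the same values $\rho^k,\mu^k,\alpha^k$. These may be arbitrary measurable functions of the entire instance.
- **Variation at most $V$.** The parameters may be arbitrary measurable functions of the instance. With $\rho_i^{-1}=\mu_i^{-1}=1$ as the values before layer zero, they must always satisfy
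$$
\sum_k\max_i\max\left\{\left|\log\frac{\rho_i^k}{\rho_i^{k-1}}\right|,\left|\log\frac{\mu_i^k}{\mu_i^{k-1}}\right|\right\}\le V .
$$

The accuracy of an output $w$ is

$$
\mathcal E(w)=\frac1N\sum_{j\in\Lambda}\mathbb E\min\{\|w_j-w_j^*\|,1\}.
$$

### 3.3 Depth Guarantees

**Theorem 1 (Polylogarithmic depth with local feedback).** *Let Assumption 1 hold and let $0<\varepsilon<1/2$. There is a local feedback policy with $\alpha^k=1$ and*

$$
K\le C\log^{6d+2}(1/\varepsilon)
$$

*layers such that $\mathbb E\min\{\|w_j^K-w_j^*\|,1\}\le\varepsilon$ for every grid and every node $j$. The logarithms of its penalties are $O(\log^{2d+1}(1/\varepsilon))$ in absolute value.*

Applying the theorem with $\varepsilon^2/N$ in place of $\varepsilon$ gives error at most $\varepsilon$ at all nodes simultaneously, with probability at least $1-\varepsilon$.

**Theorem 2 (Polynomial lower bounds).** *Let Assumption 1 hold and let $K\ge1$.*

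*(a) On every grid, every open-loop policy satisfies $\mathcal E(w^K)\ge cK^{-6n}$.*

*(b) If $N\ge CK^{12n+d+2}$, every network-wide policy satisfies*

$$
\mathcal E\Big(\sum_{k=0}^K\gamma_kw^k\Big)\ge cK^{-6n},
$$

*even if the scalars $\gamma_k$ also depend on the entire instance. The same bound holds for every dual Krylov output $w\big(\sum_{k\le K}\gamma_kH^kr(0)\big)$, in the notation of (3) below.*

*(c) On every grid, every policy of variation at most $V$ satisfies $\mathcal E(w^K)\ge c(Ke^V)^{-C}$.*

Thus accuracy $\varepsilon$ on all grids requires $\Omega(\varepsilon^{-1/(6n)})$ layers in cases (a) and (b). Case (b) includes conjugate gradients on the dual and GMRES acceleration of (2). Case (c) shows that polylogarithmic depth requires variation $\Omega(\log(1/\varepsilon))$. All three bounds also apply to the expectation of the usual metric $\|w-w^*\|/\sqrt N$, which is at least $\mathcal E(w)$.

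Theorem 1 is proved in Appendices A–C, and Theorem 2 in Appendix D.

## 4 The Feedback Policy

### 4.1 Dual Ascent through Penalties

Define

$$
H=AQ^{-1}A^\top,\qquad w(\lambda)=-Q^{-1}(q+A^\top\lambda),\qquad r(\lambda)=Aw(\lambda)-b=r(0)-H\lambda .
\tag{3}
$$

Then $w^*=w(\lambda^*)$, where $\lambda^*=H^{-1}r(0)$. We group rows by owner, so that $H_{ij}=0$ when $|i-j|>1$. For a set $B$ of nodes, $H_B$ is the corresponding principal submatrix.

Fix $\alpha=1$, a small $\nu>0$ and an integer $T$. A *resting layer* has $\mu_i=1$ and $\rho_i=\nu^2$. A *dual step* with step sizes $h_i\ge0$ consists of one layer with

$$
\mu_i=1/\nu,\qquad \rho_i=h_i+\nu^2,
$$

followed by $T$ resting layers. The first layer holds $w$ almost fixed while $\lambda$ moves. The resting layers hold $\lambda$ almost fixed while $w$ catches up.

**Lemma 1 (Dual steps).** *Suppose that $\|Q\|,\|A\|,\|H\|,\|q\|,\|r(0)\|\le\Gamma$, where $\Gamma\ge2$. Let $h^0,\dots,h^{J-1}\in[0,\Gamma]^\Lambda$, and define*

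$$
\hat\lambda^0=0,\qquad \hat\lambda_i^{t+1}=\hat\lambda_i^t+h_i^t\,r_i(\hat\lambda^t).
\tag{4}
$$

*Let $0<\eta<1$ and $Z\ge2\Gamma J\prod_t(1+\Gamma\|h^t\|_\infty)$. Set $\nu=\eta Z^{-C_1}$ and $T=\lceil C_1\log(1/\nu)\rceil$, where $C_1=C_1(d)$ is large enough. Then, after $T$ initial resting layers and $t\le J$ dual steps,*

$$
\|w-w(\hat\lambda^t)\|\le\eta,\qquad \|A_ix_i-b_i-r_i(\hat\lambda^t)\|\le\eta\quad\text{for all }i.
$$

The lemma is deterministic, so the step sizes may be chosen adaptively.

### 4.2 Tiles

Fix a large integer $L$. For $s=0,\dots,d$, the *wall* $W_s$ consists of the nodes that have a coordinate congruent to $sL$ modulo $(d+1)L$. The components of $\Lambda\setminus W_s$ are boxes, which we call *tiles*. Distinct tiles for the same $s$ are at distance at least two, so $H$ does not couple them. Each tile owns at most $M_0=dp((d+1)L)^d$ rows.

*Sweep $s$* keeps $\lambda$ fixed on $W_s$ and solves $r_B(\lambda)=0$ on every tile $B$. Let $\lambda^{\rm sw}$ be the result of sweeps $0,\dots,d$ started from zero, and let $w^{\rm sw}=w(\lambda^{\rm sw})$.

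**Lemma 2 (Accuracy of the sweeps).** *Under Assumption 1, for every grid and node $j$,*

$$
\mathbb E\min\{\|w_j^{\rm sw}-w_j^*\|,1\}\le Ce^{-cL}.
$$

A sweep is equivalent to a sequence of steps (4) whose sizes, on each tile $B$, are the reciprocal eigenvalues of $H_B$. The policy therefore only has to learn these eigenvalues.

### 4.3 Main Construction

Set

$$
\Gamma=e^L,\qquad h=\Gamma^{-7},\qquad \eta=\Gamma^{-6M_0^2},\qquad Z=\Gamma^{4(d+1)M_0},
$$

and take $\nu,T$ from Lemma 1. A node's *reading* is $\|A_ix_i-b_i\|^2$ at the end of a block of resting layers. The top corner of $\Lambda$ owns no rows and takes no part below. The remaining nodes of each tile are connected, because each has a descending path to the lowest corner of the tile.

**Learning phase.** For $s=0,\dots,d$ in turn, wall nodes use step size zero and all tiles do the following in parallel. Let $M$ be the number of rows owned by the tile.

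1. **Probe.** Take $2M$ dual steps with $h_i=h$. Each node records its reading before the first step and after each step. Readings are capped at $5\Gamma^2$ and rounded to integer multiples of $\eta$.

2. **Share.** Add these integers along a fixed spanning tree and send the sums back, so that every node obtains the totals $\tilde z_0,\dots,\tilde z_{2M}$ of the rounded readings. One bit is sent per dual step. The sender uses step size $h$ for a one and zero for a zero, while the rest of the tile uses zero. The receiving neighbor decodes a one if its reading changes by more than $h/(2\Gamma)$.

3. **Fit.** Form the Hankel matrix $\tilde{\mathsf Z}=(\tilde z_{k+l})_{k,l=0}^M$. Find the monic polynomial $\pi$ of degree $M$ whose coefficient vector minimizes
$$
\pi^\top(\tilde{\mathsf Z}+2\Gamma^2\eta I)\pi .
$$
Let $\beta(\theta)=(1-h\theta)^2$. Project each complex root of $\pi$ onto the interval $\beta([1/\Gamma,\Gamma])$ and invert $\beta$ there. This gives $\hat\theta_1,\dots,\hat\theta_M\in[1/\Gamma,\Gamma]$, listed in decreasing order. If the regularized matrix is not positive definite, set all $\hat\theta_a=1$.

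**Solving phase.** For $s=0,\dots,d$ in turn, each tile takes dual steps of sizes $1/\hat\theta_1,\dots,1/\hat\theta_M$. Wall nodes use zero.

In both phases, smaller tiles pad their schedules with zero steps so that all tiles stay synchronized. A node needs to know only the layout of its tiles and its place in them. The number of distinct node rules is therefore bounded independently of $N$.

**Depth.** Sharing dominates the count. It sends $O(L^d)$ numbers of $O(L^{2d+1})$ bits across $O(L^d)$ tree edges, so $J=O(L^{4d+1})$. Both $T$ and $\log(1/\nu)$ are $O(L^{2d+1})$. Hence $K=O(L^{6d+2})$.

## 5 Discussion

**Why does feedback escape the lower bound?** Suppose that two rows with different owners approach each other while their right-hand sides stay apart. The problem then approaches infeasibility, although both local problems remain regular. Without feedback, the output is a rational function of degree $O(K)$ with no pole nearby, and it cannot follow the solution. Feedback makes the step sizes themselves depend on the small eigenvalue. Network-wide feedback does not help, because a large grid samples the whole range of such configurations.

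**Limitations.** Our policy has memory and uses node positions, whereas the policies that Saravanos et al. transfer to large networks are memoryless and shared. Its penalties are extreme, and the analysis assumes exact arithmetic. The exponents make the separation asymptotic, and we do not claim that gradient training finds this policy. Inequality constraints make the iteration nonlinear, and both proofs use its linearity for given penalties.

## 6 Conclusion and Future Work

On random equality-constrained QPs over grids with $n>dp$, local residual feedback gives DistributedQP polylogarithmic depth at every network size. Open-loop schedules, instance-optimal network-wide parameters and policies of bounded variation all need polynomial depth. Natural next questions are whether the separation persists with inequality constraints, and whether a memoryless shared policy can attain it.

## Appendix A: Proof of Lemma 1

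Let $\mathbf A=\operatorname{diag}(A_i)$ and $\hat Q=\operatorname{diag}(\hat Q_i)$. Let $\Pi$ be the orthogonal projection that averages the copies of each variable. Put

$$
y(\lambda)=-(\hat Q\tilde w(\lambda)+\hat q+\mathbf A^\top\lambda),
$$

so that $\Pi y(\lambda)=0$ by (3). Relative to the current $\lambda$, define

$$
\delta w=\tilde w-\tilde w(\lambda),\qquad \delta y=y-y(\lambda),\qquad v=\delta w-\delta y,\qquad \Delta=\|v\|.
$$

Then $\delta w=\Pi v$ and $\delta y=-(I-\Pi)v$. Consider a layer with a common $\mu$, and let $\rho$ be the diagonal matrix of row penalties. With $r=r(\lambda)$ and $\delta x=x^+-\tilde w(\lambda)$, the updates (2) give

$$
\begin{aligned}
\delta x&=(\hat Q+\mu I+\mathbf A^\top\rho\mathbf A)^{-1}(\mu\,\delta w-\delta y-\mathbf A^\top\rho r),
&\lambda^+&=\lambda+\rho(r+\mathbf A\delta x),\\
\tilde w^+&=\tilde w(\lambda)+\Pi\delta x,
&y^+&=y(\lambda)+\delta y+\mu(I-\Pi)\delta x .
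\end{aligned}
\tag{5}
$$

We write $\lesssim$ for inequality up to a factor $\Gamma^{C(d)}$. The maps $w(\cdot)$, $y(\cdot)$ and $r(\cdot)$ have Lipschitz constants $\lesssim1$.

**Resting layers.** First take $\mu=1$ and $\rho=0$. With $R=(\hat Q+I)^{-1}$,

$$
v^+=\Pi Rv+(I-\Pi)(I-R)v .
$$

This map decouples over the nodes $j$ and the eigenvectors of $Q_j$. In one component there are $m\le2d+1$ copies. The matrix $R$ multiplies the copy $v_0$ held by $j$ by some $a\in(0,1/2]$ and fixes the others. By Cauchy–Schwarz,

$$
\begin{aligned}
\|v^+\|^2&=\frac{(av_0+\sum_{l\ge1}v_l)^2}{m}+\Big(1-\frac1m\Big)(1-a)^2v_0^2\\
&\le\frac{m-1+a}{m}\Big(av_0^2+\sum_{l\ge1}v_l^2\Big)+\Big(1-\frac1m\Big)(1-a)v_0^2
\le\Big(1-\frac1{2m}\Big)\|v\|^2 .
\end{aligned}
$$

Taking $\rho=\nu^2I$ instead changes $\delta x$ and $\lambda^+$ by $\lesssim\nu^2(\Delta+\|r\|)$. So there is $\vartheta=\vartheta(d)<1$ such that a resting layer satisfies

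$$
\Delta^+-\vartheta\Delta\lesssim\nu^2(\Delta+\|r\|),\qquad
\|\lambda^+-\lambda\|\lesssim\nu^2(\Delta+\|r\|),\qquad
\|\delta x\|\lesssim\Delta+\nu^2\|r\| .
\tag{6}
$$

**First layer of a dual step.** Here (5) gives $\|\delta x\|\lesssim\Delta+\nu\|r\|$. Therefore

$$
\|\lambda^+-\lambda-\operatorname{diag}(h^t)r\|\lesssim\Delta+\nu\|r\|,\qquad
\Delta^+\lesssim\Delta/\nu+\|r\| .
\tag{7}
$$

**Induction.** We maintain two bounds: $\|r\|\le Z$ at every layer, and $\Delta\le\nu$ just before and after the last layer of each resting block.

Every resting block starts with $\Delta\lesssim Z$. This holds initially, and later by (7). For large $C_1$, (6) then gives $\Delta\le\nu$ after $T-1$ and after $T$ layers. During the block, $\lambda$ drifts by $\lesssim T\nu^2Z\le\nu Z$. By (7), each dual step thus performs (4) with an additive error $\lesssim\nu Z$.

Step $t$ of (4) has Lipschitz constant at most $1+\Gamma\|h^t\|_\infty$. Hence $\|\lambda-\hat\lambda^t\|\lesssim\nu Z^2$ throughout the $t$-th block. Since $\|r(\hat\lambda^t)\|\le Z/2$, the bound $\|r\|\le Z$ persists when $C_1$ is large.

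Finally, $\mathbf Ax^+-b=r+\mathbf A\delta x$. Both errors in the lemma are therefore $\lesssim\nu Z^2$, and so at most $\eta$ for large $C_1$. ∎

## Appendix B: Locality of the Random Problem

### B.1 Necessary Lemmas

Call a random variable $X\ge0$ *tame* if $\mathbb EX^c\le C$. Sums and products of boundedly many tame variables are tame, by Hölder's inequality.

**Lemma 3.** *If $f$ is a nonzero integer polynomial of bounded degree in the Gaussian entries, then $1/|f|$ is tame.*

*Proof.* We show that $\mathbb P(|f|<t^k)\le kt/\sigma$ when $\deg f\le k$ and $0<t\le1$. This is clear for nonzero integer constants. Otherwise, view $f$ as a polynomial of degree $k_1\ge1$ in one entry, with leading coefficient $f_1$. Given the other entries, $|f|\ge|f_1|t^{k_1}$ unless that entry is within $t$ of the real part of a root. This exception has probability at most $k_1t/\sigma$. Apply induction to $f_1$, whose degree is at most $k-k_1$. ∎

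**Lemma 4.** *There are random numbers $\kappa_i>0$, each determined by the data within a bounded distance of $i$, such that $1/\kappa_i$ is tame and*

$$
v^\top Hv\ge\sum_i\kappa_i\|v_i\|^2\quad\text{for all }v .
$$

*Proof.* Put $\ell=dp$. Choose a cube $U\subset\Lambda$ with $\ell$ nodes per side that contains $i$. Let $A_U$ be the submatrix of $A$ formed by the columns of $U$ and all rows that touch $U$.

We check Hall's condition for its rows. Take any set of these rows, and let $Y$ be the set of nodes of $U$ that they touch. Every edge involved has all of its endpoints in $U$ inside $Y$. Consider one axis-parallel line of $U$.

- If the line is not contained in $Y$, each maximal run of $k$ nodes of $Y$ accounts for at most $k$ such edges in that direction.
- If it is contained in $Y$, it accounts for at most $\ell+1$ such edges.

The number of rows is thus at most $pd(1+1/\ell)|Y|=(pd+1)|Y|\le n|Y|$, which is the number of adjacent columns.

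By Hall's theorem, some minor that uses all rows of $A_U$ is a nonzero integer polynomial. Let $s_i$ be the least singular value of $A_U^\top$. If the minor has order $k$, its absolute value is at most $s_i\|A_U\|^{k-1}$. So $1/s_i$ is tame by Lemma 3.

For every $v$ we have $\|(A^\top v)_U\|\ge s_i\|v_i\|$. Each node lies in the chosen cubes of at most $(2\ell)^d$ nodes. Since $v^\top Hv\ge\sum_j\|(A^\top v)_j\|^2/\|Q_j\|$, we may take

$$
\kappa_i=\frac{s_i^2}{(2\ell)^d\max_{j\in U}\|Q_j\|}.\qquad∎
$$

**Lemma 5.** *There is a constant $\tau\in(0,1)$ such that, for every fixed $B\subset\Lambda$ and all $i,j\in B$,*

$$
\mathbb E\|(H_B^{-1})_{ij}\|^\tau\le Ce^{-c|i-j|}.
$$

*Proof.* Call node $i$ *good* if $\kappa_i\ge\delta$ and $\|H_{ii}\|\le1/\delta$, where $\delta\in(0,1)$ is fixed below. Consider paths in $\Lambda$ with steps of $\ell_\infty$ length one. Let $D(i,j)$ be the least number of steps with two good endpoints on a path from $i$ to $j$.

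Fix $j$. Let $\Phi$ multiply block $i$ by $e^{\omega D(i,j)}$, where $\omega^2=\delta^2/(2\cdot3^d)$. By symmetry of $H$,

$$
v^\top\Phi H\Phi^{-1}v=\sum_{i,i'}\cosh\big(\omega(D(i,j)-D(i',j))\big)\,v_i^\top H_{ii'}v_{i'} .
$$

For $|i-i'|\le1$, the hyperbolic cosine differs from one only if both nodes are good. In that case it differs by at most $\omega^2$, and $\|H_{ii'}\|\le1/\delta$ because $H\succeq0$. Lemma 4 gives

$$
v^\top\Phi H\Phi^{-1}v\ge v^\top Hv-\frac{3^d\omega^2}{\delta}\sum_{i\text{ good}}\|v_i\|^2\ge\frac12\sum_i\kappa_i\|v_i\|^2 .
$$

Take $v=\Phi H_B^{-1}f$, extended by zero, where $f$ is a unit vector supported on block $j$. The left side equals $v_j^\top f$. This gives $\|v_j\|\le2/\kappa_j$, and then

$$
\|(H_B^{-1})_{ij}\|\le2(\kappa_i\kappa_j)^{-1/2}e^{-\omega D(i,j)} .
\tag{8}
$$

Let $k=|i-j|\ge1$. If $D(i,j)<k/2$, some self-avoiding path of $k$ steps from $i$ contains at least $k/4$ bad nodes. Goodness has a bounded range of dependence, so at least $ck$ of these nodes are independent. Each is bad with probability at most $p_\delta$, where $p_\delta\to0$ as $\delta\to0$. For a small constant $\delta$,

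$$
\mathbb P\big(D(i,j)<k/2\big)\le3^{dk}2^{k+1}p_\delta^{ck}\le e^{-k}.
$$

Raise (8) to a small power and apply Cauchy–Schwarz. ∎

### B.2 Proof of Lemma 2

Let $B=\Lambda\setminus W_s$. Sweep $s$ multiplies $\lambda-\lambda^*$ by $S_s=I-H_B^{-1}H$, where $H_B^{-1}$ is extended by zero. The columns of $S_s$ outside $W_s$ vanish.

We use Hölder's inequality and $(\sum a_l)^\tau\le\sum a_l^\tau$, decreasing $\tau$ a bounded number of times. Lemma 5 then shows that $\mathbb E\|(S_s)_{ij}\|^\tau\le Ce^{-c|i-j|}$. It also shows that each block of $\lambda^*=H^{-1}r(0)$ has tame norm. Now

$$
w_j^{\rm sw}-w_j^*=\sum_{i,\,i_d,\dots,i_0}(Q^{-1}A^\top)_{ji}(S_d)_{i\,i_d}\cdots(S_0)_{i_1i_0}\lambda^*_{i_0},
$$

where $|i-j|\le1$ and $i_s\in W_s$.

Each of the $d+1$ nodes $i_s$ has a coordinate congruent to $sL$. Two of them must use the same axis, so they are at distance at least $L$. Every chain in the sum therefore has total length at least $L$. The $\tau$-th moment of each term decays exponentially in that length. Summing over chains gives $\mathbb E\|w_j^{\rm sw}-w_j^*\|^\tau\le Ce^{-cL}$. Finally, $\min\{a,1\}\le a^\tau$. ∎

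## Appendix C: Proof of Theorem 1

Throughout, $L$ exceeds a sufficiently large constant. In particular $J\le\Gamma$, and the value of $Z$ in Section 4.3 meets the requirement of Lemma 1.

**Reduction to a small grid.** Fix $j$. Intersect $\Lambda$ with the cube of radius $2K+2(d+2)^2L$ around $j$, and keep the same walls. All nodes that can influence $w_j^K$ retain their data and their rules. The value of $w_j^{\rm sw}$ is also unchanged, because each sweep has range at most $(d+1)L+2$. To compare these two vectors, we may therefore assume $N\le L^C$.

**The regular event.** With probability at least $1-Ce^{-cL}$, the following hold.

1. The norm bounds of Lemma 1 hold, and $H\succeq I/\Gamma$.
2. For all grid neighbors $i,i'$ that own rows, $|r_{i'}(0)^\top H_{i'i}r_i(0)|\ge1/\Gamma$.
3. Every tile matrix $H_B$ has an orthonormal eigenbasis $(u_a)$ with $|u_a^\top r_B(0)|\ge1/\Gamma$ for all $a$.

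Property 1 follows from Lemma 4, Markov's inequality and a union bound.

For property 2, multiplying the expression by boundedly many factors $\det Q_l$ gives an integer polynomial of bounded degree. This polynomial is nonzero. Indeed, $i$ and $i'$ own rows that share a node, so $H_{i'i}\ne0$ for generic $G$. The vectors $r_i(0)$ and $r_{i'}(0)$ can then be chosen freely through $\xi$. Lemma 3 and a union bound apply.

For property 3, condition on $F,q,G$ with $H\succeq I/\Gamma$ and choose the eigenbases. Since $Q\succeq I$, we have $G_eG_e^\top\succeq I/\Gamma$ for each edge. Thus $u_a^\top r_B(0)$ is Gaussian with variance at least $\sigma^2/\Gamma$. It lies in $(-1/\Gamma,1/\Gamma)$ with probability at most $\Gamma^{-1/2}/\sigma$, and a union bound applies again.

We now work on this event. Below, $r$ denotes the residual along (4), driven by the step sizes that the policy actually chooses.

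**The learning phase barely moves the state.** It has at most $\Gamma$ steps, each of size at most $h$. Throughout this phase,

$$
\|r-r(0)\|\le\big((1+h\Gamma)^\Gamma-1\big)\Gamma\le2\Gamma^{-4},\qquad \|\hat\lambda\|\le2\Gamma^{-5}.
\tag{9}
$$

By Lemma 1, each reading is within $5\Gamma\eta$ of $\|r_i\|^2$. In particular, the cap is never reached.

**Every bit is decoded correctly.** Suppose that $i$ sends to $i'$. Other tiles do not affect $r_{i'}$. A zero leaves $\|r_{i'}\|^2$ unchanged, while a one changes it by

$$
-2h\,r_{i'}^\top H_{i'i}r_i+h^2\|H_{i'i}r_i\|^2 .
$$

By property 2 and (9), the first term has absolute value at least $3h/(2\Gamma)$. The second is at most $4h^2\Gamma^4\le h/(2\Gamma)$. The change is thus at least $h/\Gamma$ in absolute value. The two reading errors total at most $10\Gamma\eta<h/(2\Gamma)$. All nodes of a tile therefore obtain the same totals and the same $\hat\theta_a$.

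**The fit finds every eigenvalue.** Let $\theta_a$ be the eigenvalues of $H_B$, and put $\beta_a=\beta(\theta_a)$. After $t$ probing steps,

$$
z_t:=\|r_B\|^2=\sum_{a=1}^Mc_a\beta_a^t ,
$$

where $c_a\ge1/(4\Gamma^2)$ by property 3 and (9). The Hankel matrix $\mathsf Z=(z_{k+l})$ satisfies $\pi^\top\mathsf Z\pi=\sum_ac_a\pi(\beta_a)^2$.

We have $|\tilde z_t-z_t|\le6M\Gamma\eta$, so $\|\tilde{\mathsf Z}-\mathsf Z\|\le\Gamma^2\eta$. Hence

$$
\mathsf Z\prec\tilde{\mathsf Z}+2\Gamma^2\eta I\preceq\mathsf Z+3\Gamma^2\eta I .
$$

Compare the minimizer $\pi$ with $\prod_a(x-\beta_a)$, whose coefficient vector has norm at most $2^M$. For every $a$, this gives

$$
\pi(\beta_a)^2\le12\cdot4^M\Gamma^4\eta\le\Gamma^{6M}\eta .
$$

Since $\pi$ is monic, one of its roots is within $\Gamma^3\eta^{1/(2M)}\le\Gamma^{3-3M_0}$ of $\beta_a$. Projection does not increase this distance, and $|\beta'|\ge h$ on $[1/\Gamma,\Gamma]$. So some $\hat\theta_l$ is within $\Gamma^{10-3M_0}$ of $\theta_a$.

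In the product $\prod_l(1-\theta_a/\hat\theta_l)$, the corresponding factor has absolute value at most $\Gamma^{11-3M_0}$. Every other factor has absolute value at most $\Gamma^2$. Therefore

$$
\Big\|\prod_{l=1}^M(I-H_B/\hat\theta_l)\Big\|\le\Gamma^{9-M_0}.
\tag{10}
$$

**The solving phase reproduces the sweeps.** Write $\|v\|_H^2=v^\top Hv$. An exact sweep acts on $\lambda-\lambda^*$ as an orthogonal projection in this norm. On each tile, the solving steps multiply the difference between $\lambda$ and the result of the exact sweep by the matrix in (10). This matrix commutes with $H_B$. Each sweep is thus reproduced with error at most $\Gamma^{9-M_0}\|\lambda-\lambda^*\|_H$.

The solving phase starts within $2\Gamma^{-4}$ of zero in the $H$-norm, by (9). Also $\|\lambda^*\|_H\le\Gamma^{3/2}$ and $\|w(\lambda)-w(\lambda')\|\le\|\lambda-\lambda'\|_H$. Together with Lemma 1, these bounds give

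$$
\|w^K-w^{\rm sw}\|\le\eta+2\Gamma^{-4}+C\Gamma^{11-M_0}\le e^{-L}.
$$

**Conclusion.** We have shown that $\mathbb E\min\{\|w_j^K-w_j^{\rm sw}\|,1\}\le Ce^{-cL}$. Add the bound of Lemma 2 on the original grid, and take $L=\lceil C\log(1/\varepsilon)\rceil$. The depth was counted in Section 4.3, and all penalties lie in $[\nu^2,1/\nu]$. ∎

## Appendix D: Proof of the Lower Bounds

### D.1 A Lemma on Rational Functions

We use the following consequence of the inequality of Remez (1936). Suppose that a real polynomial of degree at most $k$ is bounded by $B$ in absolute value on an interval, outside a subset of relative length $s<1$. Then it is bounded by $B\big(\frac{1+\sqrt s}{1-\sqrt s}\big)^k$ on the whole interval. This is at most $2B$ if $s\le1/(16k^2)$.

**Lemma 6.** *Let $\varphi=P/D$, where $P,D$ are real polynomials of degree at most $m\ge1$. Suppose that $D$ has no complex zero with $|t|\le1/3$, and that $|\varphi(0)|\ge1$. Then $|\varphi|\ge1/5$ on a subset of $[0,1/12]$ of length at least $c/m^2$.*

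*Proof.* Normalize $D(0)=1$. Factoring $D$ shows that $2^{-m}\le|D(t)|\le2^m$ for $|t|\le1/6$. Let $U$ be the Taylor polynomial of $1/D$ of degree $2m+1$. Cauchy's estimate gives $|U-1/D|\le2^{-m-1}$ for $|t|\le1/12$. Hence $|PU|\le\frac32|\varphi|$ there.

The polynomial $PU$ has degree at most $3m+1$, and $|PU(0)|\ge1$. By the Remez inequality, $|PU|>1/3$ on a subset of $[0,1/12]$ of relative length at least $1/(16(3m+1)^2)$. On that subset $|\varphi|>2/9$. ∎

### D.2 A Local Witness of Error

Let $j$ be a node whose lower neighbors $i_1,i_2$ along the first two axes lie in $\Lambda$. At least $N/4$ nodes qualify. Let $a_1^\top w=b^{(1)}$ and $a_2^\top w=b^{(2)}$ be the first rows of the edges $(i_1,j)$ and $(i_2,j)$. Their difference $g=a_1-a_2$ is a vector in $\mathbb R^{3n}$, supported on $i_1,i_2,j$.

For an output $w$, define

$$
\varphi=g^\top w-(b^{(1)}-b^{(2)}),\qquad
\mathcal F_j=\{\|g\|\le1,\ |\varphi|\ge1/5\}.
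$$

Almost surely $\varphi=g^\top(w-w^*)$. On $\mathcal F_j$, the clipped errors of the three nodes therefore sum to at least $1/5$. Each node belongs to at most three such triples, so

$$
\mathcal E(w)\ge\frac1{15N}\sum_j\mathbb P(\mathcal F_j).
\tag{11}
$$

Consider the entries of $G_e,\xi_e$ on the edges owned by $i_1$ or $i_2$. We describe them by linear coordinates $(g,X)$. Here $X$ consists of the part of $a_2$ at node $j$ and all these entries outside $a_1,a_2$.

Fix a compact set $\mathcal K$ of values of $X$, with nonempty interior, on which the following hold when $g=0$:

- $|b^{(1)}-b^{(2)}|\ge1$;
- for $i\in\{i_1,i_2\}$, the submatrix $A_i'$ of $A_i$ acting on the neighbors' copies satisfies $A_i'A_i'^\top\succeq I$.

Such a set exists. Up to zero columns, $A_i'$ is block diagonal with $p\times n$ blocks, and $g=0$ only forces two blocks of different owners to share a row. The two right-hand sides can be separated through $\xi$. Since the means are bounded, the density of $(g,X)$ is at least $c$ on $\{\|g\|\le1\}\times\mathcal K$.

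### D.3 Proof of Theorem 2

**Part (a).** Fix $X\in\mathcal K$ and all data other than $g$. Put $g=t\omega$ for a unit vector $\omega$. Only the local problems of $i_1$ and $i_2$ depend on $t$. For each of them, $b_i$ is affine in $t$, and $A_i(t)=A_i(0)+tE$ with $\|E\|\le1$.

We first show that the local inverses have no poles near zero, whatever the penalties. Put $\Theta=(\hat Q_i+\mu I)^{-1}$. Then

$$
\det\big(\hat Q_i+\mu I+\rho A_i(t)^\top A_i(t)\big)
=\det(\Theta^{-1})\det\big(I+\rho A_i(t)\Theta A_i(t)^\top\big).
\tag{12}
$$

For a complex vector $v$, set $u=\Theta^{1/2}A_i(0)^\top v$ and $u'=\Theta^{1/2}E^\top v$. We have $\Theta\preceq I/\mu$, with equality on the neighbors' copies. Thus $\|u'\|\le\|v\|/\sqrt\mu\le\|u\|$. For complex $t$ with $|t|\le1/3$,

$$
\operatorname{Re}\,v^*A_i(t)\Theta A_i(t)^\top v\ge(1-2|t|-|t|^2)\|u\|^2\ge0 .
$$

So (12) does not vanish on this disc, for any $\rho,\mu>0$.

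Each layer of (2) is an affine map of the state. Its coefficients are rational in $t$, with numerators of bounded degree. Their common denominator is the product of two determinants (12). Hence $w^0,\dots,w^K$ have a common denominator with no zeros in the disc, and all degrees are at most $CK$. The same holds for $\varphi(t)$, for any fixed linear combination of the iterates.

At $t=0$ we have $g=0$, so $|\varphi(0)|=|b^{(1)}-b^{(2)}|\ge1$. By Lemma 6, $\mathcal F_j$ holds on a set of $t\in[0,1/12]$ of length at least $cK^{-2}$. A subset of $[0,\infty)$ of length $s$ has $\int t^{3n-1}dt\ge s^{3n}/(3n)$. Integrating in polar coordinates, and then over $X$ and the remaining data, gives

$$
\mathbb P(\mathcal F_j)\ge cK^{-6n}.
\tag{13}
$$

With (11), this proves (a).

**Part (b).** Collect the network-wide parameters and the $\gamma_k$ in a vector $\zeta$ with at most $4K+1$ entries. For each fixed $\zeta$, the bound (13) holds for the event $\mathcal F_j(\zeta)$. It also holds for the Krylov output, since there $\varphi(t)$ is a polynomial of degree $O(K)$. We show that choosing $\zeta$ after seeing the data does not help.

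The event $\mathcal F_j(\zeta)$ depends only on the data within distance $CK$ of $j$. For fixed data, $\varphi$ is a rational function of $\zeta$ of degree at most $CK^{d+1}$. Indeed, it involves $K$ layers with $O(K^d)$ local inverses each. The indicator of $\mathcal F_j(\zeta)$ is therefore determined by the sign of one polynomial in $\zeta$ of degree at most $CK^{d+1}$.

By the bound of Warren (1968), $N$ real polynomials of degree at most $D$ in $v\le N$ variables have at most $(CDN)^v$ sign patterns. So the indicators take at most $\exp(CK\log(NK))$ joint values as $\zeta$ varies.

Split the nodes into $O(K^d)$ classes such that, within each class, the relevant neighborhoods are disjoint and hence independent. Apply symmetrization and the maximal inequality for finitely many Rademacher sums to each class. A class of $N'$ nodes contributes at most $C\sqrt{N'K\log(NK)}$ to the expected supremum of the centered sum. Summing over the classes gives

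$$
\mathbb E\sup_\zeta\Big|\frac1N\sum_j\big(\mathbf 1_{\mathcal F_j(\zeta)}-\mathbb P(\mathcal F_j(\zeta))\big)\Big|
\le C\sqrt{\frac{K^{d+1}\log(NK)}{N}} .
$$

For $N\ge CK^{12n+d+2}$ with $C$ large, this is at most half of the lower bound that (13) gives for $N^{-1}\sum_j\mathbb P(\mathcal F_j(\zeta))$. Inequality (11) proves (b).

**Part (c).** Fix an instance and the parameters that the policy uses on it. The iterates at $i_1,i_2,j$ do not change if we keep these parameters and restrict the grid to the cube of radius $2K+3$ around $j$. Let $Y$ be two plus the Euclidean norm of the Gaussian entries in this cube.

The linear part of layer $k$ is relaxed ADMM for the problem with $q=0$ and $b=0$. Its Douglas–Rachford map is nonexpansive in the penalty-weighted norm and fixes zero (Eckstein and Bertsekas, 1992). Since $\sum_iy_i^\top\tilde w_i=0$, the square of this norm is

$$
\sum_i\Big(\mu_i^k\|\tilde w_i\|^2+\frac{\|y_i\|^2}{\mu_i^k}+\frac{\|\lambda_i\|^2}{\rho_i^k}\Big).
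$$

All penalties lie in $[e^{-V},e^V]$, so the constant term of each layer has norm at most $(e^VY)^C$. The changes of norm between layers contribute a total factor of at most $e^V$. Hence the part of $w^K$ at the three nodes has norm at most $K(e^VY)^C$.

Suppose that $X\in\mathcal K$ and $\|g\|\le1$. By Markov's inequality, $Y\le CK^{d/2}$ with probability at least $1/2$ over the remaining data. On this event,

$$
|\varphi|\ge1-C(Ke^V)^C\|g\| .
$$

So $\mathcal F_j$ holds whenever $\|g\|\le c(Ke^V)^{-C}$ in addition. The density bound for $(g,X)$ gives $\mathbb P(\mathcal F_j)\ge c(Ke^V)^{-3nC}$. With (11), this proves (c). ∎
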